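# Rank Dimension and Tight Risk Bounds for Low Cost Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal and Roth showed in 2005 that a class of bipartite ranking functions can be learned only if its rank dimension $r$ is finite, and left the converse open. We prove the converse, with matching bounds on the sample size. We then determine how many *pairs* such a class requires, although its pairwise comparisons may have infinite VC dimension. Building on the pair subsampling of Gultekin and Paisley, we show that $O(r\epsilon^{-2}\log^2(1/\epsilon))$ random pairs give excess risk $\epsilon$, even with noisy, non-transitive preference labels. The squared logarithm cannot be removed. Once $r$ exceeds a constant multiple of $\log\log(1/\epsilon)$, there are classes on which every learner, proper or not, needs this many random pairs.

## 1 Introduction

In binary classification one number, the VC dimension, decides whether a class can be learned and how much data this takes. For bipartite ranking, Agarwal and Roth [2] obtained two separate conditions. Slow growth of the rank-shatter coefficients is sufficient for learning, and finite rank dimension is necessary. They left open whether the second condition characterizes learnability.

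Ranking also has a second cost, the number of pairs that must be evaluated or labeled. For linear rankers under the squared loss, Gultekin and Paisley [1] showed that a random subsample of pairs competes with the set of all pairs, and that its size need not grow with that set. We carry their idea over to the misranking loss and to every learnable class.

### 1.1 Problem Setup

Let $\mathcal F$ be a class of ranking functions $f:\mathcal X\to\mathbb R$, and write $h_f(x,x')=\operatorname{sign}(f(x)-f(x'))\in\{-1,0,1\}$. A pair $(x,x')$ is drawn from an unknown product distribution $\mathcal D^1\otimes\mathcal D^0$. It receives a label $Y\in\{-1,1\}$ with conditional mean $\theta(x,x')$. The actual risk is
$$R(f)=\tfrac12\big(1-\mathbb E[Yh_f(x,x')]\big),\qquad R_\star=\inf_{f\in\mathcal F}R(f).$$
*Bipartite ranking* is the case $Y\equiv1$, where $R$ is one minus the AUC. *Preference learning* is the case where $\mathcal D^1=\mathcal D^0$ and $\theta$ is an arbitrary antisymmetric function.

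Consider pairs $(w_1,w_1'),\dots,(w_r,w_r')$ and $b\in\{-1,1\}^r$. Call $w_i$ upper and $w_i'$ lower if $b_i=1$, and exchange the two if $b_i=-1$. The pairs are *rank-shattered* if for each $b$ some $f_b\in\mathcal F$ scores every upper point strictly above every lower point. The *rank dimension* $\dim\mathcal F$ is the largest number of rank-shattered pairs [2].

The sample set $\mathcal N$ has $N_1$ points $x_i^1\sim\mathcal D^1$ and $N_0$ points $x_j^0\sim\mathcal D^0$, all independent. Put $N=N_1+N_0$, $\rho=N_1/N$ and $n_\star=\rho(1-\rho)N$. The all-pairs risk is
$$R_{\mathcal N}(f)=\frac1{2N_1N_0}\sum_{i,j}\big(1-\theta(x_i^1,x_j^0)\,h_f(x_i^1,x_j^0)\big).$$
For a list $\mathcal S$ of $S$ labeled pairs, let $R_{\mathcal S}(f)$ be the average of $(1-Yh_f)/2$ over the list. The class is *learnable* if some algorithm has the following guarantee in bipartite ranking. For all $\epsilon,\delta,\rho\in(0,1)$, once $N$ passes a distribution-free threshold, its excess risk is below $\epsilon$ with probability at least $1-\delta$.

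We study two algorithms. Section 2 analyzes Batch Ranking (BR) and settles learnability. Section 3 analyzes Low Cost Ranking (LCR) and contains our main bounds. Earlier results are reviewed in Section 4, the hard instances are built in Section 5, and Section 6 concludes.

> **Algorithm 1: BR**
> **Input:** $\mathcal N$, $\mathcal F$.
> 1. Form all $N_1N_0$ pairs.
> 2. Return a minimizer $f_N$ of $R_{\mathcal N}$ over $\mathcal F$.

> **Algorithm 2: LCR**
> **Input:** $\mathcal N$, $\mathcal F$, subsample size $S$.
> 1. Draw $S$ of the $N_1N_0$ pairs uniformly with replacement.
> 2. Obtain a label for each draw, independently given the pairs.
> 3. Return a minimizer $f_S$ of $R_{\mathcal S}$ over $\mathcal F$.

**Remark:** With random labels $R_{\mathcal N}$ is not observed, and $f_N$ serves only as a benchmark. As $N_1,N_0\to\infty$, the input of LCR becomes an i.i.d. sample of labeled pairs from $\mathcal D^1\otimes\mathcal D^0$. We call this case *independent pairs*.

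**Additional assumptions:** We make the usual measurability assumptions on suprema. In upper bounds, $r\ge1$ is any integer with $\dim\mathcal F\le r$. We take $\epsilon,\delta\le1/2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Batch Ranking (BR)

We begin with the number of sample points. The following theorem answers the question of [2].

**Theorem 1.** A class is learnable if and only if its rank dimension is finite. More precisely, let $\dim\mathcal F=r\ge1$. With probability at least $1-\delta$,
$$R(f_N)-R_\star\le C\sqrt{\frac{r+\log(1/\delta)}{\rho(1-\rho)N}}.\tag{1}$$
Conversely, let $\epsilon\le1/32$ and $\delta\le1/16$. Suppose an algorithm returns a ranking function, in $\mathcal F$ or not, whose excess risk is below $\epsilon$ with probability at least $1-\delta$ on every bipartite problem. Then $\rho(1-\rho)N\ge c\,(r+\log(1/\delta))/\epsilon^2$.

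The proof rests on a comparison between the rank dimension and the VC dimension of level sets. After that comparison, the techniques are known (see Section 4). Let $\mathcal C$ consist of the sets $\{f>t\}$ and $\{f\ge t\}$ with $f\in\mathcal F$ and $t\in[-\infty,\infty]$, and let $v$ be its VC dimension.

**Lemma 1.** (i) We have $\dim\mathcal F\le v\le2\dim\mathcal F+1$.

(ii) For every $\theta$, the variable $\sup_f|R_{\mathcal N}(f)-R(f)|$ has mean at most $C\sqrt{r/n_\star}$. It exceeds its mean by more than $\sqrt{\log(1/\delta)/(2n_\star)}$ with probability at most $\delta$.

**Proof.** (i) For rank-shattered pairs, thresholding $f_b$ between its upper and lower points shows that $\mathcal C$ shatters the points $w_i$. Conversely, if $\mathcal C$ shatters $2k$ points, pair them arbitrarily. Each choice of upper points is cut out by a level set, so the $k$ pairs are rank-shattered.

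(ii) With hats denoting empirical measures,
$$\hat{\mathcal D}^1\otimes\hat{\mathcal D}^0-\mathcal D^1\otimes\mathcal D^0=(\hat{\mathcal D}^1-\mathcal D^1)\otimes\hat{\mathcal D}^0+\mathcal D^1\otimes(\hat{\mathcal D}^0-\mathcal D^0).$$
For fixed $x'$ we have $h_f(\cdot,x')=\mathbb I\{f>f(x')\}+\mathbb I\{f\ge f(x')\}-1$. The Rademacher complexity of $\mathcal C$ on $N_1$ points is at most $C\sqrt{r/N_1}$, by (i) and the standard VC bound [17]. Symmetrization and the contraction principle therefore give
$$\mathbb E\sup_f\Big|\int\theta(\cdot,x')\,h_f(\cdot,x')\,d(\hat{\mathcal D}^1-\mathcal D^1)\Big|\le C\sqrt{r/N_1}.$$
Average this over $x'\sim\hat{\mathcal D}^0$, which is independent of $\hat{\mathcal D}^1$. The second term of the decomposition is treated in the same way. Since $1/N_1+1/N_0=1/n_\star$, the bound on the mean follows. Changing one point drawn from $\mathcal D^i$ changes the supremum by at most $1/N_i$, so McDiarmid's inequality gives the tail bound. $\square$

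**Proof of Theorem 1.** We have $R(f_N)-R_\star\le2\sup_f|R_{\mathcal N}(f)-R(f)|$, so Lemma 1 gives (1).

For the converse we use Assouad's method [18]. By symmetry assume $N_1\le N_0$, so that $n_\star\ge N_1/2$. Take $r$ rank-shattered pairs, whose $2r$ points are necessarily distinct, and let $\mathcal D^0$ be uniform on these points. Put $a=16\epsilon$. Let $\mathcal D^1_b$ give mass $(1+a)/(2r)$ to each upper point and $(1-a)/(2r)$ to each lower point.

For any ranking function $g$ let $H_g(x)=\mathbb E_{x'\sim\mathcal D^0}h_g(x,x')$. Antisymmetry gives
$$\mathbb E h_g=\frac a{2r}\sum_ib_i\big(H_g(w_i)-H_g(w_i')\big)=\frac a{2r^2}\sum_{x\text{ upper}}\ \sum_{x'\text{ lower}}h_g(x,x').\tag{2}$$
This quantity lies in $[-a/2,a/2]$, and $f_b$ attains $a/2$. Hence the excess risk lies in $[0,a/2]$.

Flipping one coordinate of $b$ changes the law of the sample by Kullback–Leibler divergence at most $3a^2N_1/r$. If $N_1\le r/(24a^2)$, Pinsker's inequality bounds the total variation distance by $1/4$. For uniform $b$ and the algorithm's output $g$, each term $b_i(H_g(w_i)-H_g(w_i'))$ then has mean at most $1/2$. By (2) the mean excess risk is at least $a/8$. So the excess risk is at least $a/16=\epsilon$ with probability at least $1/8>\delta$. Thus $N_1>r/(24a^2)$.

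Now use the same construction with a single pair. An output with excess risk below $\epsilon$ identifies $b$. The Bretagnolle–Huber inequality [18] gives $2\delta\ge\frac12e^{-3a^2N_1}$, so $N_1\ge\log(1/\delta)/(6a^2)$. Together the two bounds prove the converse. If the rank dimension is infinite, the first bound holds for every $r$, and $\mathcal F$ is not learnable. $\square$

## 3 Low Cost Ranking (LCR)

We turn to the number of pairs. The proof of Lemma 1 fixes one endpoint and averages over all its partners, which a sparse subsample does not allow. Nor can we apply VC theory directly to the functions $h_f$.

To see this, let $\mathcal X$ consist of two copies of $[0,1]$, and let $\mathcal F$ contain all functions that increase on each copy. This is the problem of merging two sorted lists. Points on the same copy are never reversed, so the rank dimension is $1$. Yet $n$ points from each copy can be interleaved in all $\binom{2n}n$ ways. The rank-shatter coefficients of [2, 3], which count comparison matrices, therefore grow exponentially. Moreover, the $n$ pairs joining the two copies of $i/n$ can be oriented in all $2^n$ ways, so the comparisons have infinite VC dimension.

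In [1] a matrix norm controls the subsampling error of all rankers at once. Here that role is played by a covering bound for permutations.

**Lemma 2.** (i) Let $M$ be a power of two. Let $\Pi$ be a family of strict orderings of $M$ items whose initial segments form a class of VC dimension at most $V$, where $V\ge1$. For each integer $J\ge0$ with $2^J\le M$ there is $\Pi_J\subseteq\Pi$ with $\log|\Pi_J|\le CV2^J$, such that every member of $\Pi$ disagrees with some member of $\Pi_J$ on at most $4M^22^{-J}$ pairs.

(ii) Let $\mathcal S$ consist of $S\ge r$ i.i.d. labeled pairs from any product distribution, with any $\theta$. With probability at least $1-\delta$,
$$\sup_f|R_{\mathcal S}(f)-\mathbb ER_{\mathcal S}(f)|\le C\sqrt{\frac rS}\,\log\frac{eS}r+\sqrt{\frac{\log(1/\delta)}{2S}}.$$

We defer the proof to the appendix and first compare the two algorithms on a fixed sample.

**Theorem 2.** Fix any sample set $\mathcal N$, and suppose that
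$$S\ge C\,\frac{r\log^2(1/\epsilon)+\log(1/\delta)}{\epsilon^2}.\tag{3}$$
Then $R_{\mathcal N}(f_S)-R_{\mathcal N}(f_N)\le\epsilon$ with probability at least $1-\delta$.

**Proof.** Following [1], put $\Delta=R_{\mathcal S}-R_{\mathcal N}$. Since $f_S$ minimizes $R_{\mathcal S}$,
$$R_{\mathcal N}(f_S)-R_{\mathcal N}(f_N)\le\Delta(f_N)-\Delta(f_S)\le2\sup_f|\Delta(f)|.$$
Given $\mathcal N$, the pairs are i.i.d. from the product distribution $\hat{\mathcal D}^1\otimes\hat{\mathcal D}^0$, and $R_{\mathcal S}$ has mean $R_{\mathcal N}$. Lemma 2(ii) and (3) bound the right side by $\epsilon$. $\square$

Condition (3) involves neither the sample size nor the label skew. For the actual risk we obtain the following.

**Theorem 3.** Let $S\ge r$. With probability at least $1-\delta$,
$$R(f_S)-R_\star\le C\left(\sqrt{\frac{r+\log(1/\delta)}{\rho(1-\rho)N}}+\sqrt{\frac rS}\,\log\frac{eS}r+\sqrt{\frac{\log(1/\delta)}S}\right).$$
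For independent pairs the first term is absent.

**Proof.** The excess risk is at most $2\sup_f|R-R_{\mathcal N}|+2\sup_f|R_{\mathcal N}-R_{\mathcal S}|$. Apply Lemma 1(ii) and Lemma 2(ii), each with failure probability $\delta/2$. For independent pairs apply Lemma 2(ii) to $\mathcal D^1\otimes\mathcal D^0$. $\square$

In classification, chaining removes logarithms of this kind. The next theorem, proved in Section 5, shows that here the full logarithm is needed.

**Theorem 4.** Let $r\ge C$ and $S\ge256r$, and put
$$\epsilon_0=c\,\sqrt{\frac rS}\,\min\Big\{\log\frac Sr,\ 2^{r/22}\Big\}.$$

(i) There are a class of rank dimension at most $r$ and a distribution $\mathcal D^1=\mathcal D^0$ with the following property. For every learner that receives $S$ independent pairs, some antisymmetric $\theta$ makes its excess risk at least $\epsilon_0$ with probability at least $0.9$. The learner may know $\mathcal D^1$, and may output any function $\hat h:\mathcal X^2\to[-1,1]$ in place of $h_f$.

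(ii) There is a bipartite problem, with a class of rank dimension at most $r$, in which the following holds with probability at least $0.9$ over $S$ independent pairs. Every minimizer of $R_{\mathcal S}$ has excess risk at least $\epsilon_0$.

Let $\epsilon$ be small, let $r\ge22\log_2\log(1/\epsilon)$, and fix the confidence. By Theorems 3 and 4(i), the number of independent pairs needed for preference learning, in the worst case over classes of rank dimension at most $r$, is
$$\Theta\big(r\,\epsilon^{-2}\log^2(1/\epsilon)\big).$$
So LCR is minimax optimal in this setting.

Part (ii) measures the value of reusing points in bipartite ranking. BR needs $O(r/\epsilon^2)$ points with each label. Risk minimization over disjoint pairs can need a factor $\log^2(1/\epsilon)$ more.

## 4 Related Work

LCR and the comparison of minimizers in Theorem 2 come from [1]. Subsampled pairwise risks are incomplete U-statistics, and their minimization is studied in [9]. That analysis, like the basic bounds of [8], assumes a VC condition on functions of *pairs*. The bounds of [2, 3] use rank-shatter coefficients. None of these gives a guarantee for the merging example of Section 3. Batch bounds for scoring classes with VC level sets appear in [4], and rank processes are studied further in [5]. To our knowledge their connection with rank dimension had not been recorded. Fixing one endpoint, as in Lemma 1(ii), is the approach of [6, 7], which characterize uniform convergence and learning from all pairs by a VC dimension of slices. An all-pairs learner on $r/\epsilon^2$ points reads about $r^2/\epsilon^4$ labels, and (3) is close to the square root of this. Adaptively chosen comparisons, with a relative error guarantee, are considered in [10].

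For the merging example with uniform marginals, comparisons are monotone subsets of the unit square. Their discrepancy is known from matching theory to be of order $S^{-1/2}\log^{3/4}S$ [11, 12]. Theorem 4 shows that general classes reach the exponent $1$. Its proof uses the second moment method for a planted structure in a tree, as in [13], and the standard reduction from testing to improper learning, as in [14]. The new ingredient is a class that has independent choices at many scales while its level sets keep a small VC dimension.

## 5 Hard Instances

We now prove Theorem 4. Below, $o(1)$ tends to zero as $r\to\infty$, uniformly in $S$.

### 5.1 A Random Splitting Class

Put $q=\lfloor r/22\rfloor$ and $Q=2^q$. Let $L$ be the largest multiple of $4$ with $4^L\le S/r$ and $L\le Q$. Then $L\ge4$ and $L\ge c\min\{\log(S/r),2^{r/22}\}$. Let $U$ be a set of $2^{Q^2}$ points, and let $\mathcal D$ be uniform on $U$.

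We build a tree of depth $L$ whose nodes $\omega$ carry sets $U_\omega$. The root carries $U$. For each node $\omega$ of depth $|\omega|<L$ and each *option* $a\in\{1,\dots,Q\}$, draw an independent uniform vector $s_{\omega,a}\in\{-1,1\}^U$. The node has $2Q$ children $(\omega,a,b)$ with $b=\pm1$, and
$$U_{(\omega,a,b)}=\{x\in U_\omega:s_{\omega,a}(x)=b\}.$$

A *plan* picks an option at the root, then an option at each of the two resulting children, and so on. We identify it with the set $T$ of picked pairs $(\omega,a)$, of which $2^j$ have depth $j$. Each point $x$ follows one branch of the plan and collects signs $b_1,\dots,b_L$. Put $f_T(x)=\sum_jb_j2^{-j}$, which orders the sign strings lexicographically. Let $\mathcal F$ consist of all the functions $f_T$.

Define
$$\phi_{\omega,a}(x,x')=\tfrac12\,\mathbb I\{x,x'\in U_\omega\}\,\big(s_{\omega,a}(x)-s_{\omega,a}(x')\big).$$
A plan separates each pair at most once. Hence $h_{f_T}=\sum_{(\omega,a)\in T}\phi_{\omega,a}$, and the summands have disjoint supports. Inner products below are taken in $L^2(\mathcal D\otimes\mathcal D)$.

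**Lemma 3.** For large $r$ the vectors can be fixed so that:

(i) the level sets of $\mathcal F$ have VC dimension less than $22q$;

(ii) for all indices, with $\eta=2|U|^{-1/4}$,
$$\Big|\langle\phi_{\omega,a},\phi_{\omega',a'}\rangle-\tfrac12\,4^{-|\omega|}\,\mathbb I\{(\omega,a)=(\omega',a')\}\Big|\le\eta.$$

**Proof.** We show that each property holds with probability $1-o(1)$.

(i) Fix a set $A$ of $k=22q$ points. Consider only nodes whose depth is a multiple of $4$. Each such node, unless it is a leaf, has $B=(2Q)^4$ *successors* four levels below it. Call a node *heavy* if its set contains at least $k/2$ points of $A$. Call it *fertile* if it has a heavy successor.

Examine the heavy nodes one at a time, starting from the root. At each, reveal the vectors in the four levels that determine the sets of its successors. These vectors are independent of everything revealed earlier. Each point of the current set enters a given successor independently with probability $1/16$. The conditional probability that the node is fertile is thus at most
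$$B\binom k{k/2}16^{-k/2}\le B2^{-k}.$$

Put $t=4Q^2$. If there are $t$ or more fertile nodes, then $t$ of them occur among the first $tB$ nodes examined. Since $eB^2\le Q^{11}=2^{k/2}$, this has probability at most
$$\binom{tB}t(B2^{-k})^t\le(eB^22^{-k})^t\le2^{-kt/2}=|U|^{-2k}.$$
By a union bound, with probability $1-o(1)$ every $A$ has fewer than $t$ fertile nodes, and hence at most $tB$ heavy nodes.

Every level set other than $U$ has the form $\{f_T>\tau\}$, where $\tau$ is the score of a branch of $T$. A point belongs to this set exactly when it leaves the branch by receiving the sign $+1$. So the set is determined by the leaf of the branch. Moreover, any node $\omega$ on the branch determines the membership of all points outside $U_\omega$.

If the leaf is heavy, it accounts for one trace on $A$. Otherwise consider the first node on the branch that is not heavy. It is a successor of a heavy node, and it leaves fewer than $k/2$ points of $A$ undetermined. For large $Q$, the number of traces is therefore at most
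$$1+tB\cdot B\,2^{k/2}=1+1024\,Q^{10}\,2^{k/2}<2^k.$$
So no set of $k$ points is shattered.

(ii) Suppose the indices differ and $|\omega|\ge|\omega'|$. Then $s_{\omega,a}$ is independent of $U_\omega$ and $\phi_{\omega',a'}$ jointly, so the inner product has mean zero. For equal indices its mean is $\frac12\,4^{-|\omega|}(1-1/|U|)$.

Changing all the signs of one point changes the inner product by at most $4/|U|$. By McDiarmid's inequality, a deviation above $|U|^{-1/4}$ has probability at most $2\exp(-|U|^{1/2}/8)$. There are at most $(2Q)^{2Q}$ pairs of indices, so a union bound finishes the proof. $\square$

Fix such vectors. By Lemma 1(i), $\dim\mathcal F\le r$.

### 5.2 Noisy Preferences

**Proof of Theorem 4(i).** Put $\gamma=\sqrt{(\log Q)/(2S)}$ and
$$\theta_T=\gamma\sum_{(\omega,a)\in T}2^{|\omega|}\phi_{\omega,a}.$$
This function is antisymmetric, and $|\theta_T|\le2^L\gamma\le1$. Since $\eta\le4^{-L}$ for large $r$, Lemma 3(ii) gives
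$$\langle\theta_T,h_{f_T}\rangle\ge\gamma\sum_{j<L}4^j\big(\tfrac12\,4^{-j}-\eta\big)\ge\alpha:=\frac{L\gamma}4.\tag{4}$$
Thus $R_\star\le(1-\alpha)/2$. Note that $\alpha\ge cL\sqrt{r/S}$ and $S\alpha^2\ge(\log Q)/2\to\infty$.

Let $P_0$ be the law of $2S$ independent pairs with fair coins as labels. Let $P_1$ be their law under $\theta_T$, where the plan $T$ picks its options independently and uniformly. For fixed $T$ the likelihood ratio is $\prod_s(1+Y_s\theta_T(x_s,x_s'))$. With an independent copy $T'$, Lemma 3(ii) yields
$$1+\chi^2(P_1\|P_0)=\mathbb E\big(1+\langle\theta_T,\theta_{T'}\rangle\big)^{2S}\le\mathbb E\,e^{2S\langle\theta_T,\theta_{T'}\rangle}\le e^{\eta16^L\log Q}\;\mathbb E\,Q^{|T\cap T'|/2}.$$
The first factor on the right is $1+o(1)$, because $L\le Q$ and $\eta=2^{1-Q^2/4}$.

For the second factor, let $m_j$ be the corresponding expectation for the subtree at a depth-$j$ node visited by both plans. If the plans pick different options there, they share nothing in that subtree. If they pick the same option, they continue independently in two subtrees. Hence $m_L=1$ and
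$$m_j=1-Q^{-1}+Q^{-1/2}m_{j+1}^2.$$
For $Q\ge16$, induction gives $m_j\le1+4Q^{-1/2}$. So $\chi^2(P_1\|P_0)=o(1)$, and the total variation distance between $P_0$ and $P_1$ is $o(1)$.

Run the learner on the first $S$ pairs. Accept if the average of $Y\hat h$ on the other $S$ pairs is at least $\alpha/4$. Under $P_0$ this average has mean zero and variance at most $1/S$, so we accept with probability $o(1)$. The acceptance probability under $P_1$ is then also $o(1)$.

On the other hand, if $\hat h$ has excess risk below $\alpha/4$, then $\langle\theta_T,\hat h\rangle>\alpha/2$. By Chebyshev's inequality we then accept with conditional probability $1-o(1)$. So under $P_1$ the excess risk is at least $\alpha/4$ with probability $1-o(1)$. The same holds for some fixed plan $T$. $\square$

### 5.3 Bipartite Labels

**Proof of Theorem 4(ii).** By (4) and Chebyshev's inequality, the event
$$\max_T\sum_{s\le S}Y_sh_{f_T}(x_s,x_s')\ge\alpha S/2$$
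has probability $1-o(1)$ under $P_1$, and hence under $P_0$. Under $P_0$, swapping the endpoints whenever $Y_s=-1$ again gives i.i.d. pairs from $\mathcal D\otimes\mathcal D$. Thus for such pairs, with probability at least $0.95$,
$$\max_T\sum_{s\le S}h_{f_T}(x_s,x_s')\ge\alpha S/2.\tag{5}$$

Add a point $z$ to the domain, and give it the lowest score $f_T(z)=-1$ under every plan. Add to the class the function $f_\star=\mathbb I\{x=z\}$. The only level sets containing $z$ are $\{z\}$ and the whole domain, so a shattered set containing $z$ has at most two points. The traces on $U$ are unchanged, so the rank dimension is still at most $r$.

Put $\beta=\alpha/200$ and $\mathcal D^0=\mathcal D$. Let $\mathcal D^1$ return $z$ with probability $\beta$ and a draw from $\mathcal D$ otherwise. Then $R(f_\star)=(1-\beta)/2$, while $R(f_T)=(1+\beta)/2$ for every $T$.

Generate the training pairs from those in (5) by replacing each first endpoint with $z$ with probability $\beta$. By Markov's inequality, the number $W$ of replacements is at most $\alpha S/10$ with probability at least $0.95$. When this and (5) both hold, some plan has
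$$\sum_sh_{f_T}\ge\alpha S/2-2W>W=\sum_sh_{f_\star}.$$
Every minimizer of $R_{\mathcal S}$ is then some $f_T$, and has excess risk $\beta$. $\square$

## 6 Conclusion

Rank dimension characterizes the learnability of bipartite ranking, and it fixes the number of sample points up to absolute constants. It also controls the number of random pairs, at an extra factor of $\log^2(1/\epsilon)$. With preference labels, no learner avoids this factor in the worst case when $r\ge C\log\log(1/\epsilon)$. We have not determined the exact logarithmic factor when $r$ stays bounded as $\epsilon\to0$. Our lower bound also does not cover learners that choose which pairs to label.

## 7 Appendix: Proof of Lemma 2

(i) We use two published results. A class of VC dimension at most $V$ has, under any probability measure, a $\zeta$-cover in symmetric difference of size at most $e(V+1)(2e/\zeta)^V$ [15]. The number of pairs on which two orderings disagree is at most the sum of the absolute differences between their ranks [16].

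Let $\pi$ be uniform on the items. For $p\in\Pi$ let $A_t$ be its initial segment of mass $t$. We encode approximations $\hat A_t$ at the multiples of $2^{-J}$, starting with $\hat A_0=A_0$ and $\hat A_1=A_1$. Stage $j=1,\dots,J$ treats the odd multiples $t$ of $2^{-j}$ and achieves
$$\pi(A_t\triangle\hat A_t)\le e_j:=4^{j-J}2^{-J}.$$

The neighbors $t_\pm=t\pm2^{-j}$ were treated earlier, with errors at most $e_{j-1}=e_j/4$. Let $G=\hat A_{t_+}\setminus\hat A_{t_-}$, so that $\pi(G)\le3\cdot2^{-j}$. Fix a cover of the traces on $G$ of all initial segments, under $\pi(\cdot\mid G)$, with $\zeta=8^{j-J}/6$. This cover depends only on the code so far. Record a member $E\subseteq G$ of it with $\pi(E\triangle(A_t\cap G))\le\zeta\pi(G)\le e_j/2$, taking $E=\emptyset$ if $G$ is empty. Set $\hat A_t=\hat A_{t_-}\cup E$.

Since $A_{t_-}\subseteq A_t\subseteq A_{t_+}$, every error outside $G$ lies in $\hat A_{t_-}\setminus A_{t_-}$ or in $A_{t_+}\setminus\hat A_{t_+}$. The total error is at most $e_j/2+2e_{j-1}=e_j$, as required. The logarithm of the number of codes is at most
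$$\sum_{j=1}^J2^{j-1}\cdot CV(J-j+1)\le CV2^J.$$

Suppose two orderings have the same code. Their initial segments differ in mass at most $2\cdot2^{-J}$ at the multiples of $2^{-J}$, and so in mass at most $4\cdot2^{-J}$ at every length. Summing over the $M$ lengths shows that their absolute rank differences add up to at most $4M^22^{-J}$. Take one ordering for each code to form $\Pi_J$.

(ii) By McDiarmid's inequality it suffices to bound the mean of the supremum.

*Reduction to subsampling.* Let $n$ be the least power of two with $n\ge S\sqrt{S/r}$. Draw $n$ points from each marginal, and subsample $S$ labeled pairs from them as in LCR. Replace each draw that reuses an earlier index by a fresh labeled pair from the product distribution. The result is an i.i.d. sample.

The expected number of replacements is at most $S^2/n$. They change the supremum by at most $S/n\le\sqrt{r/S}$ in mean. By Lemma 1(ii), the all-pairs risk on the $2n$ points is uniformly within $C\sqrt{r/n}$ of the actual risk, in mean. It remains to fix these points and bound the subsampling error.

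*Removing ties.* Regard the points as $M=2n$ distinct items, in a fixed order. Break the ties of $f$ by this order to get a strict ordering $p^+$, and by its reverse to get $p^-$. Then $h_f=(h_{p^+}+h_{p^-})/2$. Let $\Pi$ contain all these orderings.

Their initial segments have the form $\{f<t\}\cup(\{f\le t\}\cap I)$, where $I$ is an initial or final segment of the fixed order. Put $v'=2r+1$. By Lemma 1(i) and Sauer's lemma, there are at most $2(k+1)(ek/v')^{2v'}$ traces on $k\ge v'$ items. So part (i) applies with $V=Cr$. We may assume $S\ge V$, since otherwise the claim is trivial.

*Chaining.* For a function $h$ of pairs let $Z(h)$ be the subsample average of $Yh$ minus its mean. We must bound $\mathbb E\max_{p\in\Pi}|Z(h_p)|$.

We use Bernstein's maximal inequality [17]. Consider at most $e^\Lambda$ functions, with $\Lambda\ge1$, that are bounded by $2$ and have second moments at most $\sigma^2$. The largest absolute deviation of their sample averages from their means has expectation at most
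$$C\big(\sigma\sqrt{\Lambda/S}+\Lambda/S\big).\tag{6}$$

Let $K=2^J$ be the largest power of two with $K\le\sqrt{S/V}$. For $j\le J$ let $p_j\in\Pi_j$ approximate $p$ as in part (i). Then $p$ and $p_j$ disagree on at most a fraction $16\cdot2^{-j}$ of the $n^2$ pairs. The differences $h_{p_j}-h_{p_{j-1}}$ thus have $\sigma^2\le C2^{-j}$ and $\Lambda\le CV2^j$. By (6), each level contributes at most $C\sqrt{V/S}$, as does $h_{p_0}$. Hence
$$\mathbb E\max_p|Z(h_{p_J})|\le C(J+1)\sqrt{V/S}.\tag{7}$$

For the remainder, cut $p$ into $K$ consecutive buckets of equal size. Let $u_p$ indicate that the two endpoints of a pair share a bucket, and put $\bar h_p=(1-u_p)h_p$. The mean of $u_p$ is at most $1/K$. Both $u_p$ and $\bar h_p$ are determined by $K$ initial segments, so by Sauer's lemma they have at most $(eM/V)^{VK}$ possible values. We have
$$|Z(h_p-h_{p_J})|\le|Z(\bar h_p-h_{p_J})|+\Big|\frac1S\sum_su_p(x_s,x_s')-\mathbb Eu_p\Big|+\frac2K.$$
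Apply (6) to the first two terms, with $\sigma^2\le C/K$ and $\Lambda\le CVK\log(eM/V)$. Since $K$ is within a factor $2$ of $\sqrt{S/V}$,
$$\mathbb E\max_p|Z(h_p-h_{p_J})|\le C\sqrt{V/S}\,\log(eM/V).\tag{8}$$
Finally $M\le4S\sqrt{S/r}$, so both $J+1$ and $\log(eM/V)$ are at most $C\log(eS/r)$. Adding (7) and (8) completes the proof. $\square$
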